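\documentclass[10pt,a4paper]{article}

\usepackage{amssymb,amsmath,mathtools,amsthm}
\usepackage[hmargin=0.12\paperwidth,vmargin=0.16\paperwidth]{geometry}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\f}{\mathbf f}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}
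\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\kk}{\mathbf k}
\newcommand{\cc}{\mathbf c}
\newcommand{\pp}{\mathbf p}
\newcommand{\I}{\mathbf I}
\newcommand{\J}{\mathbf J}
\newcommand{\U}{\mathbf U}
\newcommand{\X}{\mathbf X}
\newcommand{\G}{\mathbf G}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\rms}[1]{\norm{#1}_{\mathrm{rms}}}

\title{\bfseries\Large Attractors without stable equilibria\\ in weakly damped large random dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
The non-linear May--Wigner model has a phase of `absolute instability' in which it has no stable equilibria. We show that this phase can nevertheless contain exponentially many attractors. We consider an autonomous system with relaxation rate $\mu$, driven by a homogeneous and isotropic Gaussian vector field whose covariance is built from Gaussian kernels with a bounded range of widths. We assume that the gradient fraction $\tau$ is small and that $\lambda=2\tau\log(1/\mu)$ is bounded below by a positive constant. In the limit of large dimension followed by $\tau\to0$, stable equilibria appear at $\lambda=1$. We prove that stable limit cycles, and copies of any prescribed suspended hyperbolic attractor, are present in exponential numbers with high probability as soon as $\lambda>\gamma$, where $\gamma\le1$ is an explicit ratio of correlation functions. For single-width kernels, $\gamma=0$ whenever the non-gradient part has the shorter correlation length. For $\lambda<\gamma$, we show that all trajectories in an absorbing ball are exponentially unstable over any fixed long time. Hence $\gamma$ is the exact threshold for stable cycles whose transient amplification is bounded independently of the dimension.
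\end{abstract}

\section{Introduction}

When a system of $n$ interacting degrees of freedom is too complicated to be known in detail, one may treat its interactions as random and ask what is typical for large $n$. May~\cite{May} did this for the linearisation about an equilibrium and found a sharp loss of stability. Fyodorov and Khoruzhenko~\cite{FK} introduced the global model
\begin{equation}\label{model}
\frac{d\x(t)}{dt}=-\mu\,\x(t)+\f(\x(t)),\qquad \x(t)\in\R^n,
\end{equation}
where $\mu>0$ and $\f$ is a centred, homogeneous and isotropic Gaussian vector field. Let us normalise $\f$ so that the off-diagonal entries of its Jacobian have variance $1/n$, and let $\tau\in[0,1)$ be the fraction of this variance which comes from a gradient. The mean number of equilibria then tends to one for $\mu>1$ and grows exponentially for $\mu<1$.

Most of these equilibria are unstable. Ben Arous, Fyodorov and Khoruzhenko~\cite{BAFK} found that the mean number of \emph{stable} equilibria is exponentially small when $\mu<1$ and
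\begin{equation}\label{BAFK-line}
\tau<\tau_0(\mu)=\frac{(1-\mu)^2}{2(\mu-1-\log\mu)},
\qquad\text{where}\qquad \tau_0(\mu)\sim\frac1{2\log(1/\mu)}\quad\text{for }\mu\to0.
\end{equation}
This region is called the phase of absolute instability.

A system without stable equilibria may still settle on a limit cycle or on some other small attractor, as has been stressed in the ecological literature~\cite{AT}. Counting equilibria says nothing about this possibility. Lundberg~\cite[Problem~6.3]{Lundberg} therefore asked whether high-dimensional random vector fields have stable limit cycles or other stable structures, and asked for lower bounds on the probability that they do.

Our starting point is an observation in Ipsen's study of time-dependent versions of~\eqref{model}. In~\cite[Section~5]{Ipsen}, the fluctuations of the Jacobian integrated along a path are expressed as a double time integral of the covariance. An equilibrium only sees this covariance at zero separation, which is why $\mu$ and $\tau$ are the only parameters in~\eqref{BAFK-line}. A moving trajectory sees it at other separations too, even when the field is frozen. We will show that this changes the phase diagram.

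The mechanism is as follows. For small $\tau$, the Jacobian of $\f$ at a point is close to a Ginibre matrix of spectral radius one, plus a scalar shift of variance $\tau/n$. Stability requires a shift of about $-1$, which has probability roughly $e^{-n/2\tau}$. There are about $\mu^{-n}$ places in which to try, and this explains~\eqref{BAFK-line}. Along a rapidly traversed loop both terms are averaged. The squared spectral radius is reduced by a factor $\bar A$ and the variance of the shift by a factor $\bar B$, so the probability becomes $e^{-n\bar A/(2\tau\bar B)}$. The rapid motion is itself a rare event, but its cost does not depend on $\tau$. Hence cycles are favoured whenever $\bar A<\bar B$.

Theorem~\ref{thm:main} makes this precise for small $\tau$ and weak relaxation, and gives a converse. It describes typical realisations of the field rather than mean counts. To our knowledge, it is the first proof that the model~\eqref{model} can have stable limit cycles with high probability in large dimension. It also shows that the boundary of the region with stable motion, unlike~\eqref{BAFK-line}, depends on the shape of the covariance.

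Let us mention some related work. Trajectories with random initial data are usually studied by dynamical mean-field theory~\cite{SCS,FU}, which does not detect attractors with exponentially small basins. Limit cycles have been counted on average for binary networks in discrete time~\cite{Hwang}. Stabilisation by externally imposed oscillations is classical~\cite{Meerkov}, and May's linear model with imposed coloured couplings is analysed in~\cite{Ferraro}; in our case the trajectory produces its own oscillations. Prescribing a robust local configuration of a Gaussian field is the barrier method of Nazarov and Sodin~\cite{NS}, and related constructions give limit cycles and horseshoes in fixed dimension~\cite{Lundberg,EPR}. Here the exponential cost of the configuration has to be sharp and its robustness has to be uniform in $n$. The combination of a second moment estimate with concentration goes back to Frieze~\cite{Frieze}.

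The paper has the following parts:\\
--- Section~\ref{sec:model}: the model, the main theorems and two Gaussian estimates.\\
--- Section~\ref{sec:local}: a local configuration of the field which produces a given attractor.\\
--- Section~\ref{sec:many}: the abundance of such configurations, and the comparison with equilibria.\\
--- Section~\ref{sec:unstable}: instability of all trajectories below the threshold.\\
--- Section~\ref{sec:conclusion}: conclusions and remaining questions.\\
--- Appendix~\ref{appendix}: persistence of attractors with constants independent of the dimension.

\begin{notation}
Vectors and matrices are printed in boldface. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector and the operator norm of a linear or multilinear map. We write
\[
q(\x,\y)=\tfrac12\norm{\x-\y}^2,\qquad
\norm{\w}_{j,S}=\max_{0\le i\le j}\,\sup_{\x\in S}\norm{D^i\w(\x)}.
\]
For an $m$-by-$m$ matrix, $\rms{\U}=(m^{-1}\tr\U^T\U)^{1/2}$ is the root mean square of the singular values. A statement holds \emph{with high probability} (w.h.p.) if it holds on an event whose probability tends to one as $n\to\infty$, with all other parameters fixed. Constants $C$ and $c$ may change from line to line. They never depend on $n$, and they depend on $\tau$ or $\mu$ only where we say so.
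\end{notation}

\section{A model with two correlation profiles}
\label{sec:model}

Let $\alpha$ and $\beta$ be probability measures with compact support in $(0,\infty)$, and define
\begin{equation}
\Gamma(q)=\int\frac{e^{-sq}}{s}\,\alpha(ds),\qquad
\Phi(q)=\int\frac{e^{-sq}}{s^2}\,\beta(ds),\qquad
A=-\Gamma',\qquad B=\Phi''.
\end{equation}
The functions $A$ and $B$ are positive and decay exponentially, with $A(0)=B(0)=1$. By Schoenberg's theorem, mixtures of Gaussian kernels are the only continuous isotropic covariances available in every dimension, so our restriction is on the range of widths. Let $\g:\R^n\to\R^n$ and $V:\R^n\to\R$ be independent centred Gaussian fields with
\begin{equation}
\E[g_i(\x)g_j(\y)]=\frac{\delta_{ij}}n\,\Gamma(q(\x,\y)),\qquad
\E[V(\x)V(\y)]=\frac1n\,\Phi(q(\x,\y)).
\end{equation}
Both are smooth. We study~\eqref{model} with
\begin{equation}
\f=\sqrt{1-\tau}\,\g-\sqrt\tau\,\nabla V.
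\end{equation}
This is the time-independent case of the model in~\cite[Section~5]{Ipsen}, with $n\Gamma_1=(1-\tau)\Gamma-\tau\Phi'$ and $n\Gamma_2=-\tau B$. Put $K=(1-\tau)A+\tau B$ and $\J=D\f$. If the coordinate directions $i,j,k,\ell$ are orthogonal to $\x-\y$, then
\begin{equation}\label{J-cov}
\E[J_{ik}(\x)J_{j\ell}(\y)]
=\frac1n\Big(K(q)\,\delta_{ij}\delta_{k\ell}+\tau B(q)\,(\delta_{ik}\delta_{j\ell}+\delta_{i\ell}\delta_{jk})\Big),
\qquad q=q(\x,\y).
\end{equation}
Our results are expressed through the two numbers
\begin{equation}\label{parameters}
\lambda=2\tau\log\frac1\mu
\qquad\text{and}\qquad
\gamma=\inf_{q\ge0}\frac{A(q)}{B(q)}\in[0,1].
\end{equation}
Note that $\lambda\sim\tau/\tau_0(\mu)$ for $\mu\to0$.

By a \emph{hyperbolic attractor} we mean a compact invariant set which is uniformly hyperbolic and asymptotically stable; see~\cite{KH,FH} for the standard theory. A \emph{model attractor} $\Lambda$ is the suspension of a hyperbolic attractor of a smooth diffeomorphism of a compact manifold. A \emph{copy} of $\Lambda$ in a flow is a hyperbolic attractor which is orbit equivalent to $\Lambda$. If the manifold is a point, then a copy is a stable limit cycle. Solenoids, Plykin attractors and Anosov maps give chaotic examples.

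Let $\U_\x(t)$ be the derivative at $\x$ of the time-$t$ map of the flow. The \emph{amplification} of an invariant set is the supremum of $\norm{\U_\x(t)}$ over its points $\x$ and all $t\ge0$. It is finite for a stable limit cycle, and it measures the largest transient growth of a perturbation.

\begin{theorem}\label{thm:main}
Fix $\alpha$, $\beta$, a model attractor $\Lambda$ and $\epsilon\in(0,1)$. There are $\tau_1>0$ and $M<\infty$ such that the following statements hold whenever $0<\tau<\tau_1$ and $\lambda\ge\epsilon$.
\begin{enumerate}
\item[(a)] If $\lambda\ge\gamma+\epsilon$, then w.h.p.\ the system~\eqref{model} has at least
\begin{equation}\label{count}
\exp\Big(n\,\frac{\lambda-\gamma-\epsilon/2}{2\tau}\Big)
\end{equation}
disjoint copies of $\Lambda$. When $\Lambda$ is a cycle, these copies have period and amplification at most $M$.

\item[(b)] If $\lambda\le1-\epsilon$, then w.h.p.\ every equilibrium has an eigenvalue with positive real part. If $\lambda\ge1+\epsilon$, then w.h.p.\ there are exponentially many stable equilibria.

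\item[(c)] If $\lambda\le\gamma-\epsilon$, then w.h.p.\ the ball $\mathcal B=\{\norm\x\le1/(\tau\mu)\}$ is forward invariant, absorbs every trajectory and contains every compact invariant set. Moreover, there is a constant $C_{\tau,\mu}$ such that, for each fixed $T>0$, w.h.p.
\begin{equation}\label{growth}
\rms{\U_\x(T)}\ge\exp\big(\tau^{2/5}\,T-C_{\tau,\mu}\big)\qquad\text{for all }\x\in\mathcal B.
\end{equation}
In particular, for each fixed $M'$, w.h.p.\ no cycle of any period has amplification at most $M'$.
\end{enumerate}
\end{theorem}

For $\gamma<\lambda<1$ we thus find a phase with exponentially many attractors and no stable equilibria. It lies inside the region~\eqref{BAFK-line}.

\begin{remark}
If $A(q)=e^{-s_1q}$ and $B(q)=e^{-s_2q}$, then $\gamma=1$ for $s_1\le s_2$ and $\gamma=0$ for $s_1>s_2$. In the latter case the new phase occupies a fraction tending to one of the interval $0<\tau<\tau_0(\mu)$ as $\mu\to0$, however close the two correlation lengths are. Any intermediate value of $\gamma$ is obtained from $A(q)=\gamma e^{-q}+(1-\gamma)e^{-2q}$ and $B(q)=e^{-q}$.
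\end{remark}

The same construction gives a bound of the kind requested in~\cite{Lundberg} when there is no gradient part, with no restriction on the relaxation rate.

\begin{theorem}\label{thm:zero}
Let $\tau=0$ and $\mu>0$, and let $\Lambda$ be a model attractor. For large $n$, the system~\eqref{model} has a copy of $\Lambda$ with probability at least $e^{-Cn}$. If $\mu<1$, it has a stable equilibrium with probability at most $e^{-cn^2}$. Here $C$ and $c>0$ may depend on $\mu$.
\end{theorem}

We will use two consequences of general Gaussian theory~\cite{LT}.

\begin{lemma}\label{lem:gauss}
There is a constant $C$, depending only on $\alpha$ and $\beta$, with the following properties.
\begin{enumerate}
\item[(i)] If $S$ is a ball of radius $R\ge2$, then $\norm\g_{2,S}+\norm V_{3,S}\le C\sqrt{\log R}$ with probability at least $1-R^{-n}$. This remains true after subtracting from $\g$ and $V$ their conditional expectations given finitely many linear functionals. For fixed $R$, we also have $\sup_S\abs{\dv\g}/n\to0$ in probability.
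\item[(ii)] If a set of fields has probability at least $e^{-s^2n}$, then with probability at least $1-e^{-s^2n}$ it contains a pair $(\g',V')$ with $\norm{\g-\g'}_{1,\R^n}+\norm{V-V'}_{2,\R^n}\le Cs$.
\end{enumerate}
\end{lemma}

\begin{proof}
The norms are suprema of the Gaussian processes $\e_0\cdot D^i\g(\x)[\e_1,\dots,\e_i]$ and $D^iV(\x)[\e_1,\dots,\e_i]$, indexed by $\x$ and unit vectors $\e_j$. These processes have standard deviation at most $C/\sqrt n$, and they are $C/\sqrt n$-Lipschitz as maps from the index set to $L^2$. The index set has dimension at most $Cn$. Dudley's bound gives an expected supremum of at most $C\sqrt{\log R}$, and Borell's inequality gives the tail. Subtracting a conditional expectation decreases all variances. For $\dv\g/n$, the same argument applies with $C/n$ in place of $C/\sqrt n$.

For (ii), the Gaussian isoperimetric inequality shows that the set is within Cameron--Martin distance $3s\sqrt n$ with the stated probability. A shift of this size changes a linear functional of standard deviation $C/\sqrt n$ by at most $3Cs$.
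\end{proof}

\section{Stabilisation by motion}
\label{sec:local}

In this section we arrange for the field $\g$ to drive a rapid motion near a given loop, at a cost $e^{-O(n)}$. Neither $\tau$ nor $\mu$ appears.

For $q_0>0$ and an integer $N\geq1$, consider the loop
\begin{equation}
\cc(\theta)=\sqrt{q_0/N}\,\big(\cos2\pi j\theta,\ \sin2\pi j\theta\big)_{j=1}^N\in\R^{2N}\subset\R^n,
\qquad\theta\in\R/\Z.
\end{equation}
The separation $q(\cc(\theta),\cc(\theta'))=q_0\big(1-N^{-1}\sum_j\cos2\pi j(\theta-\theta')\big)$ depends only on $\theta-\theta'$. Let $\bar A$ and $\bar B$ be the averages of $A$ and $B$ at this separation over $\theta'$. By bounded convergence,
\begin{equation}\label{bar-limit}
\bar A\to A(q_0)\qquad\text{and}\qquad\bar B\to B(q_0)\qquad\text{for }N\to\infty.
\end{equation}
Given $a>0$, let $\kk$ be one of the two damping fields
\begin{equation}\label{damping}
\kk(\x)=-a\,\x
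\qquad\text{or}\qquad
\kk(\x)=-\frac a{\bar B}\int_0^1B\big(q(\x,\cc(\theta))\big)\,(\x-\cc(\theta))\,d\theta.
\end{equation}
For $d\ge2N$, let $\Pi$ be the orthogonal projection onto $\R^d\subset\R^n$. We denote by $D_\perp\w$ the block of the Jacobian $D\w$ formed by the last $n-d$ rows and columns. Both fields~\eqref{damping} are tangent to $\R^d$, and both satisfy $D_\perp\kk=-a\I$ on the loop. Let $S$ be the ball of radius $R=\sqrt{q_0}+4$ about the origin.

\begin{proposition}\label{prop:local}
Let $\Lambda$ be a model attractor and let $a>\bar A^{1/2}$. There exist $d\ge 2N$, a finite set $Y\subset\R^d$ and constants $\eta,M>0$, all independent of $n$, together with two events determined by $\g$, such that the following holds for large $n$.

The first event, $\mathcal E$, depends only on $(\g(\y))_{\y\in Y}$ and has probability at least $e^{-Mn}$. The second, $\mathcal G$, is independent of these values and holds w.h.p. On $\mathcal E\cap\mathcal G$ we have $\norm\g_{2,S}\le M$, and the field $\kk+\g+\pp$ has a copy of $\Lambda$ in $S$ for every smooth $\pp$ with $\norm\pp_{1,S}\le\eta$. If $\Lambda$ is a cycle, the copy has period and amplification at most $M$.
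\end{proposition}

\begin{proof}
Let $\mathcal M$ be the mapping torus which contains $\Lambda$, and let $\theta:\mathcal M\to\R/\Z$ be its angle, which increases at unit speed under the suspension flow. Fix a smooth embedding $\iota$ of $\mathcal M$ into the unit ball of some $\R^{d'}$, and put $d=2N+d'$.

\emph{Step 1: the typical event.}
For a finite set $Y\subset\R^d$, to be chosen last, write
\[
\g=\g^\circ+\hat\g,\qquad
\g^\circ(\x)=\E\big[\g(\x)\mid(\g(\y))_{\y\in Y}\big]=\sum_{\y\in Y}\chi_\y(\x)\,\g(\y).
\]
The kernel $\Gamma(\norm\cdot^2/2)$ has a positive Fourier transform on $\R^d$, so its Gram matrix on $Y$ is invertible. The functions $\chi_\y$ are linear combinations of the $\Gamma(q(\cdot,\y'))$, $\y'\in Y$, with coefficients independent of $n$. Their transverse derivatives vanish on $\R^d$. Therefore
\[
\bar\G=\int_0^1D_\perp\hat\g(\cc(\theta))\,d\theta=\int_0^1D_\perp\g(\cc(\theta))\,d\theta
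\]
has independent Gaussian entries of variance $\bar A/n$.

By a theorem of Bai and Yin~\cite{BY}, such a matrix satisfies $\norm{\bar\G^j}\le(j+1)\bar A^{j/2}+o(1)$ in probability for each fixed $j$. Summing the exponential series, with the case $j=1$ controlling its tail, gives $\norm{e^{t\bar\G}}\le(1+t\bar A^{1/2})\exp(t\bar A^{1/2})+o(1)$. Since $a>\bar A^{1/2}$, this bound and Lemma~\ref{lem:gauss} provide $t_0$ and $C_1$, independent of $Y$, such that the event
\begin{equation}\label{G-event}
\mathcal G=\Big\{\norm{\hat\g}_{2,S}+\norm\kk_{2,S}\le C_1,\quad\norm{e^{t_0(\bar\G-a\I)}}\le\tfrac14\Big\}
\end{equation}
holds w.h.p. It depends only on $\hat\g$, so it is independent of the values on $Y$.

\emph{Step 2: averaging.}
Call a path $\y(t)$ in $S\cap\R^d$ \emph{$(\delta,\omega)$-rapid} if on every time interval of length $1/\omega$ it stays within $2\delta$ of $\cc(\theta_0+\omega t)$ for some $\theta_0$. For such a path put
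\[
\mathbf W(t)=D_\perp(\kk+\hat\g)(\y(t)),\qquad
\bar{\mathbf W}=\bar\G-a\I,\qquad
\mathbf R(t)=\int_0^t(\mathbf W(s)-\bar{\mathbf W})\,ds.
\]
On $\mathcal G$ we have $\norm{\mathbf R(t)}\le2C_1(\delta t_0+1/\omega)$ for $t\le t_0$. Let $\mathbf Z$ solve $\dot{\mathbf Z}=\mathbf W\mathbf Z$ with $\mathbf Z(0)=\I$. Integrating by parts in Duhamel's formula gives
\[
\norm{\mathbf Z(t_0)-e^{t_0\bar{\mathbf W}}}
=\norm[\Big]{\int_0^{t_0}e^{(t_0-s)\bar{\mathbf W}}\,\dot{\mathbf R}(s)\,\mathbf Z(s)\,ds}
\le(1+2C_1t_0)\,e^{C_1t_0}\sup_{t\le t_0}\norm{\mathbf R(t)}.
\]
Hence we can fix $\delta\le1/2$ and $\omega_0$ so that, on $\mathcal G$,
\begin{equation}\label{contract}
\norm{\mathbf Z(t_0)}\le\tfrac12\qquad\text{along every $(\delta,\omega)$-rapid path with }\omega\ge\omega_0.
\end{equation}

\emph{Step 3: the motion in $\R^d$.}
Embed $\mathcal M$ in $\R^d$ by the map $(\cc\circ\theta,\ \delta\iota)$. Extend the suspension vector field to a tubular neighbourhood by lifting it with a metric connection and adding a linear contraction of the normal fibres, and then extend it smoothly to $\R^d$. The resulting field $\uu_0$ has the embedded $\Lambda$ as a hyperbolic attractor, with the half-hyperplane $\Sigma=\{y_2=0,\ y_1>0\}$ as a global cross-section.

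Finite sums
\begin{equation}\label{u-sum}
\uu(\x)=\sum_\ell\Gamma(q(\x,\y_\ell))\,\mathbf b_\ell,\qquad\y_\ell,\mathbf b_\ell\in\R^d,
\end{equation}
are dense among the $C^1$ vector fields on the closed ball $S\cap\R^d$. Indeed, a compactly supported distribution which annihilates every translate of the kernel has vanishing Fourier transform. Choose such a $\uu$ close to $\uu_0$, choose $\omega\ge\omega_0$ large, and put $\h=\omega\uu+\kk$. On $S\cap\R^d$, the field $\h/\omega$ is as close to $\uu_0$ in $C^1$ as we wish.

By structural stability~\cite{FH}, the restriction of $\h$ to $\R^d$ has a copy $\Lambda_h$ of $\Lambda$ close to the embedded one, again with cross-section $\Sigma$. By continuous dependence, all orbits in $\Lambda_h$ are $(\delta,\omega)$-rapid. Formula~\eqref{u-sum} defines $\uu$ on all of $\R^n$, with $D_\perp\uu=0$ and with derivatives bounded independently of $n$.

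\emph{Step 4: the rare event.}
Consider
\[
\w_0=\h+\hat\g-\hat\g\circ\Pi.
\]
This field equals $\h$ on $\R^d$, and $D_\perp\w_0=D_\perp(\kk+\hat\g)$. On $\mathcal G$, the norm $\norm{\w_0}_{2,S}$ is bounded independently of $n$ and $Y$. In view of~\eqref{contract}, Theorem~\ref{thm:persist} applies. It gives $\eta_0>0$, independent of $n$ and $Y$, such that every smooth field within $\eta_0$ of $\w_0$ in $C^1$ on the ball $S'$ of radius $R-1$ has a copy of $\Lambda$ there. It also gives the bounds for cycles.

We now let $Y$ consist of the centres $\y_\ell$ in~\eqref{u-sum} and an $s$-net of $S\cap\R^d$. The field $\hat\g$ vanishes on $Y$, so on $\mathcal G$ it is bounded by $C_1s$ on $S\cap\R^d$. Taylor's formula with step $\sqrt s$ then gives $\norm{\hat\g\circ\Pi}_{1,S'}\le3C_1\sqrt s$. Fix $s$ so that this is at most $\eta_0/3$, and define
\[
\mathcal E=\big\{\norm{\g(\y)-\omega\uu(\y)}\le\eta_1\ \text{ for all }\y\in Y\big\}.
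\]
Kernel interpolation on $Y$ reproduces $\uu$. Hence, for small $\eta_1$, the event $\mathcal E$ implies $\norm{\g^\circ-\omega\uu}_{2,S}\le\eta_0/3$. Since
\[
\kk+\g+\pp=\w_0+\hat\g\circ\Pi+(\g^\circ-\omega\uu)+\pp,
\]
the dynamical conclusion holds with $\eta=\eta_0/3$, and $\norm\g_{2,S}$ is bounded.

Finally, $(\g(\y))_{\y\in Y}$ is a Gaussian vector of dimension $n\abs Y$ whose covariance has eigenvalues between $c/n$ and $C/n$. The event $\mathcal E$ contains a ball of radius $\eta_1$ about a point of bounded norm, so $\Pr(\mathcal E)\ge e^{-Cn}$.
\end{proof}

\begin{remark}\label{rem:point}
The proposition also holds for a stable equilibrium in place of $\Lambda$, if we take $\cc\equiv0$, $d=0$, $Y=\{0\}$, $\uu=0$ and $\bar A=\bar B=1$. In this case $\w_0=\kk+\hat\g$ vanishes at the origin, and by~\eqref{G-event} its time-$t_0$ map has derivative of norm at most $1/4$ there. For a field sufficiently close to $\w_0$ in $C^1$, the time-$t_0$ map is therefore a contraction of a small ball into its interior, with all constants independent of $n$. The orbit of the fixed point consists of fixed points, so by uniqueness it is a stable equilibrium.
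\end{remark}

\section{Many attractors and no stable equilibria}
\label{sec:many}

We now let the potential $V$ supply the damping field, and we look for the resulting configuration at exponentially many sites.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By~\eqref{parameters} and~\eqref{bar-limit}, we can choose $q_0$, $N$ and $a$ such that
\begin{equation}\label{a-choice}
a>\bar A^{1/2}\qquad\text{and}\qquad a^2/\bar B<\gamma+\epsilon/4.
\end{equation}
Apply Proposition~\ref{prop:local} with the second field in~\eqref{damping}. All its constants are fixed before $\tau$ and $\mu$. In what follows $\tau$ is small, and so is $\mu\le e^{-\epsilon/2\tau}$.

\emph{Step 1: one site.}
Consider the averaged transverse curvature
\[
\zeta=\frac1{n-d}\sum_{j>d}\int_0^1\partial_j^2V(\cc(\theta))\,d\theta.
\]
Differentiating the covariance of $V$, and writing $q=q(\x,\cc(\theta))$, we find
\[
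\E[\zeta^2]=\frac{\bar B}n\Big(1+\frac2{n-d}\Big),\qquad
\E[V(\x)\zeta]=\frac1n\int_0^1\Big(\Phi'(q)+B(q)\frac{\norm{\x-\Pi\x}^2}{n-d}\Big)d\theta.
\]
Thus $V=\zeta v_n+\hat V$, where $\hat V$ is independent of $\zeta$ and the deterministic function $v_n$ satisfies $\norm{a\nabla v_n+\kk}_{1,S}\le C/n$. With $C$ taken from Lemma~\ref{lem:gauss}, define
\[
\mathcal E_0=\mathcal E\cap\{a\le\sqrt\tau\,\zeta\le a+\tau\},\qquad
\mathcal G_0=\mathcal G\cap\{\norm{\hat V}_{3,S}\le C\sqrt{\log R}\}.
\]
These two events are independent. For large $n$, we have $\Pr(\mathcal G_0)\ge1/2$ and
\begin{equation}\label{p-bound}
p=\Pr(\mathcal E_0)\ge\exp\Big(-n\,\frac{a^2}{2\tau\bar B}-Cn\Big).
\end{equation}
On their intersection, $\norm{\f-\kk-\g}_{1,S}\le C\sqrt\tau+C/n$.

Let $\mathcal E_\x$ and $\mathcal G_\x$ be the same events for the fields translated by $\x$, and suppose that $\mu\norm\x\le\eta/4$. On $\mathcal E_\x\cap\mathcal G_\x$, the right-hand side of~\eqref{model} on $\x+S$ has the form required in Proposition~\ref{prop:local}, with
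\begin{equation}\label{margin}
\norm\pp_{1,S}\le\eta/4+C\mu+C\sqrt\tau+C/n\le\eta/2.
\end{equation}
So there is a copy of $\Lambda$ in $\x+S$, and it survives any further perturbation of $C^1$ norm $\eta/2$.

\emph{Step 2: many sites.}
Let $\mathcal X$ be a maximal $1/\tau$-separated subset of the ball of radius $\eta/(4\mu)$. Then $\abs{\mathcal X}\ge(\eta\tau/(4\mu))^n$, and the balls $\x+S$ with $\x\in\mathcal X$ are disjoint. By~\eqref{a-choice} and~\eqref{p-bound}, the number $m=p\abs{\mathcal X}$ is at least four times~\eqref{count} for small $\tau$ and large $n$.

The event $\mathcal E_\x$ depends on the Gaussian vector formed by $(\g(\x+\y))_{\y\in Y}$ and the translate of $\zeta$. The covariance of this vector is at least $(c/n)\I$. The cross-covariance between two distinct sites has operator norm at most $(C/n)e^{-c/\tau^2}$, because the components of $\g$ are independent and $\Gamma$, $\Phi$ and their derivatives decay exponentially. All canonical correlations are therefore at most $\tau^2$.

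For jointly Gaussian vectors with canonical correlations at most $\rho$, Nelson's hypercontractive inequality~\cite{Janson} states that $\E[FF']\le\norm F_{L^{1+\rho}}\norm{F'}_{L^{1+\rho}}$ for functions $F$ of one vector and $F'$ of the other. Consequently,
\[
\Pr(\mathcal E_\x\cap\mathcal E_{\x'})\le p^{2-2\tau^2}\qquad\text{for }\x\ne\x'.
\]
Let $\mathcal N$ be the number of sites at which $\mathcal E_\x\cap\mathcal G_\x$ occurs. Then $\E[\mathcal N]\ge m/2$ and $\E[\mathcal N^2]\le m+m^2p^{-2\tau^2}$. The Paley--Zygmund inequality and~\eqref{p-bound} give
\[
\Pr(\mathcal N\ge m/4)\ge p^{2\tau^2}/32\ge e^{-C\tau n}.
\]

\emph{Step 3: high probability.}
Apply Lemma~\ref{lem:gauss}(ii) with $s^2=C\tau$. W.h.p.\ our field is within $C\sqrt\tau$, in $C^1$ on all of $\R^n$, of a field with $\mathcal N\ge m/4$. For small $\tau$ this is less than the margin $\eta/2$ left in~\eqref{margin}. Hence all $m/4$ copies persist at once.
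\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $\lambda\ge1+\epsilon$, repeat the preceding proof with Remark~\ref{rem:point} in place of Proposition~\ref{prop:local}, and with $1$ in place of $\gamma$.

For $\lambda\le1-\epsilon$, we use a crude form of the calculation in~\cite{BAFK}. Let $\mathcal N_{\rm st}$ be the number of equilibria with no eigenvalue of positive real part. The value and the Jacobian of $\f$ at a point are independent, so the Kac--Rice formula gives
\begin{equation}\label{KR}
\E[\mathcal N_{\rm st}]\le\mu^{-n}\,\E\big[\abs{\det(\J-\mu\I)}\,\mathbf 1_{\mathcal S}\big]
\le\mu^{-n}\,C_r^n\,\Pr(\mathcal S)^{1-1/r}\qquad\text{for every }r>1.
\end{equation}
Here $\mathcal S$ is the event that all eigenvalues of $\J$ have real part at most $\mu$. The second inequality follows from H\"older's inequality, on bounding the determinant by the $n$th power of the operator norm.

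By~\eqref{J-cov}, $\J$ has the law of $\X+\xi_0\I$, where $\X$ is a real elliptic matrix with parameter $\tau$ and $\xi_0$ is Gaussian with variance $\tau/n$. Fix $\delta>0$. For $\tau=0$, the empirical spectral measure of $\X$ satisfies a large deviation principle with speed $n^2$, and the circular law is the only zero of its good rate function~\cite{BAZ}. Hence all eigenvalues have real part at most $1-\delta$ with probability at most $e^{-c_\delta n^2}$. The density of the elliptic law with respect to the case $\tau=0$ has second moment $(1-\tau^2)^{-n^2/2}$. By Cauchy--Schwarz, the same bound holds for small $\tau$ with a smaller $c_\delta$. For $\mu\le\delta<1/2$ we obtain
\[
\Pr(\mathcal S)\le e^{-c_\delta n^2}+e^{-n(1-2\delta)^2/2\tau}.
\]
Choose $r$ and $\delta$ with $(1-1/r)(1-2\delta)^2>1-\epsilon/2$. Since $\mu^{-n}=e^{n\lambda/2\tau}$, the bound~\eqref{KR} tends to zero when $\tau$ is small.
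\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
By~\eqref{bar-limit}, we can choose the loop so that $\bar A<\mu^2$. Proposition~\ref{prop:local} with $\kk(\x)=-\mu\x$ and $\pp=0$ gives the first claim. The second follows from~\eqref{KR}, because $\xi_0=0$ and therefore $\Pr(\mathcal S)\le e^{-cn^2}$ for $\mu<1$.
\end{proof}

\section{Auto-correlations and instability of all trajectories}
\label{sec:unstable}

In this section we prove Theorem~\ref{thm:main}(c), so we assume that $\epsilon\le\lambda\le\gamma-\epsilon$ and that $\tau$ is small. We must show that no motion, periodic or not, does better than the loops of Section~\ref{sec:local}.

Apply Lemma~\ref{lem:gauss}(i) to the balls $2^j\mathcal B$, $j\ge1$. W.h.p.\ we have $\norm{\f(\x)}\le\mu\norm\x/2$ whenever $\norm\x\ge1/(\tau\mu)$, which proves the statements about $\mathcal B$. Define the scalar shift
\[
\xi(\x)=-\sqrt\tau\,\Delta V(\x)/n.
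\]
The same lemma shows that w.h.p.
\begin{equation}\label{global}
\norm\g_{2,2\mathcal B}\le C\tau^{-1/2},\qquad
\sqrt\tau\,\norm V_{3,2\mathcal B}+\norm\xi_{1,2\mathcal B}\le C,
\end{equation}
and that $\sup_{2\mathcal B}\abs{n^{-1}\tr\J-\xi}\to0$ in probability.

The first lemma bounds from below the growth caused by the rest of the Jacobian. For a path $\x(t)$ and a time interval $W$, define the ladder sum
\begin{equation}
\mathcal L(W)=\sum_{m\ge0}\ \int_{t_1<\dots<t_m}\int_{s_1<\dots<s_m}\ \prod_{j=1}^mK\big(q(\x(t_j),\x(s_j))\big)\,dt_j\,ds_j,
\end{equation}
where all times lie in $W$ and the term $m=0$ equals one. This is the series familiar from mean-field theory~\cite{SCS}. The point of the lemma is that it applies to all trajectories simultaneously.

\begin{lemma}\label{lem:bulk}
For fixed $\tau$, $\mu$ and $T$, w.h.p.\ every trajectory with $\x(0)\in\mathcal B$ satisfies
\[
\rms{\U_{\x(0)}(T)}\ge\tfrac12\,\mathcal L([0,T])^{1/2}\exp\int_0^T\big(\xi(\x(t))-\mu\big)\,dt.
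\]
\end{lemma}

\begin{proof}
In this proof constants may depend on $\tau$, $\mu$ and $T$. Fix an integer $k$, put $s=T/k$, and consider a deterministic step path which spends time $s$ at each of $\x_1,\dots,\x_k\in\mathcal B$. Let $\mathcal L$ be its ladder sum on $[0,T]$, let $\J_i^\circ$ be the traceless part of $\J(\x_i)$, and put $H=\rms{e^{s\J_k^\circ}\cdots e^{s\J_1^\circ}}$. We claim that for all fixed $R_*$ and $C_*$,
\begin{equation}\label{superexp}
\Pr\Big(\max_i\norm{\J(\x_i)}\le R_*,\ H^2<\mathcal L-\tfrac14\Big)\le e^{-C_*n}
\end{equation}
for large $n$, uniformly in the points.

Compress the Jacobians to a subspace of dimension $n'=n-k$ which is orthogonal to all the $\x_i$. When the operator norms are bounded, this changes the traceless parts by $O(1)$ in Frobenius norm, and hence changes $H$ by $O(n^{-1/2})$. By~\eqref{J-cov}, the compressions are, in law and up to multiples of the identity, centred Gaussian matrices $\X_i$ with
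\[
\E[(\X_i)_{ab}(\X_j)_{a'b'}]=\frac1n\big(K(q_{ij})\,\delta_{aa'}\delta_{bb'}+\tau B(q_{ij})\,\delta_{ab'}\delta_{ba'}\big),
\qquad q_{ij}=q(\x_i,\x_j).
\]
The normalised traces of the $\X_i$ have variance $O(n^{-2})$, so they exceed any fixed positive level with probability at most $e^{-cn^2}$. It is therefore enough to treat $H'=\rms{e^{s\X_k}\cdots e^{s\X_1}}$.

Expand the product as a time-ordered series and evaluate $\E[H'^2]$ by Wick's formula. Every term is non-negative. Keep only the pairings which join the $j$th factor of the product to the $j$th factor of its copy through the $K$-part of the covariance. In order $m$, these give the $m$th term of $\mathcal L$ multiplied by $(n'/n)^m$. Thus $\E[H'^2]\ge\mathcal L-o(1)$.

On the set where all $\norm{\X_i}\le R'$, the function $H'$ is $O(n^{-1/2})$-Lipschitz in Frobenius norm. The covariance operator of $(\X_i)_i$ has norm $O(1/n)$, so a Lipschitz extension of $H'$ deviates from its mean by a fixed amount with probability at most $e^{-cn^2}$. The complement of this set has probability at most $e^{-2C_*n}$ if $R'$ is large. Since $H'\le\exp(s\sum_i\norm{\X_i})$ has bounded fourth moment, the squared mean of the extension is $\E[H'^2]+o(1)$. This proves~\eqref{superexp}.

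There are only $e^{O(n)}$ step paths with points in an $s$-net of $\mathcal B$. By~\eqref{global} and~\eqref{superexp}, w.h.p.\ all of them satisfy $H^2\ge\mathcal L-\frac14\ge\frac34\mathcal L$. By~\eqref{global}, every trajectory in $\mathcal B$ is within $Cs$ of such a path, with $C$ independent of $k$. Replacing it by this path changes the solution operator (in operator norm), the ladder sum and the integral of $\xi$ by at most $Cs$. Restoring the traces and choosing $k$ large proves the lemma.
\end{proof}

The ladder sum is controlled by the integrated auto-correlation
\begin{equation}
Q(W)=\int_W\int_WA\big(q(\x(t),\x(s))\big)\,dt\,ds.
\end{equation}
To see this, write $K(q(\x,\y))=\langle\phi(\x),\phi(\y)\rangle$ with $\phi$ taking values in a Hilbert space. The $m$th term of $\mathcal L(W)$ is the squared norm of the time-ordered integral of $\phi(\x(t_1))\otimes\dots\otimes\phi(\x(t_m))$. Project this tensor onto the $m$th power of the unit vector along $\int_W\phi(\x(t))\,dt$. Since $K\ge(1-\tau)A$, we get
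\begin{equation}\label{bessel}
\mathcal L(W)\ge\sum_{m\ge0}\frac{((1-\tau)Q(W))^m}{(m!)^2}\ge c\,\exp\big(2(1-\kappa)\sqrt{Q(W)}\big),
\qquad\kappa=\epsilon/10,
\end{equation}
for small $\tau$. Furthermore, if $[0,T]$ is divided into intervals $W_j$, then
\begin{equation}\label{product}
\mathcal L([0,T])\ge\prod_j\mathcal L(W_j).
\end{equation}
This follows from $K\ge0$, by keeping only the configurations in which each pair of corresponding times lies in a common interval.

Next we need a uniform bound on the shift. For points $\x_1,\dots,\x_k$ and a probability vector $w$, put $\norm w_A^2=\sum_{ij}w_iw_jA(q(\x_i,\x_j))$, and define $\norm w_B$ in the same way. These are Hilbert norms of averages of Lipschitz maps, since $1-A(q)\le Cq$ and $1-B(q)\le Cq$. They therefore change by at most $C\delta$ when the points move by at most $\delta$.

\begin{lemma}\label{lem:shift}
W.h.p.\ the following holds for all $k\le2\tau^{-0.95}$, all $\x_1,\dots,\x_k\in\mathcal B$ with mutual distances at most $1/\tau$, and all probability vectors $w$:
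\[
\abs[\Big]{\sum_iw_i\,\xi(\x_i)}\le(1-\epsilon/4)\norm w_A+\tau,\qquad
\sum_iw_i\norm{\g(\x_i)}\le C\tau^{-1/2}\norm w_A+\tau.
\]
\end{lemma}

\begin{proof}
The second sum is the maximum of $\sum_iw_i\,\e_i\cdot\g(\x_i)$ over unit vectors $\e_i$. Take nets of mesh $\tau^3$ for the points, for the unit vectors and, in the $\ell^1$ norm, for $w$. By~\eqref{global}, passing to the nets causes errors smaller than $\tau$.

The first point has at most $(C\tau^{-4}/\mu)^n$ possible positions. Each further point and each unit vector has at most $(C\tau^{-4})^n$, and the net of weights does not depend on $n$. Since $k\log(1/\tau)=o(1/\tau)$, the number of configurations is at most $\exp(n(\gamma-3\epsilon/4)/2\tau)$ for small $\tau$ and large $n$.

We have $\E[\xi(\x)\xi(\y)]=(\tau/n)(B(q(\x,\y))+O(1/n))$ uniformly, and $\norm w_B^2\ge1/k$. For a fixed configuration, the first sum therefore exceeds $(\gamma-\epsilon/2)^{1/2}\norm w_B$ in absolute value with probability at most $\exp(-n(\gamma-\epsilon/2)/2\tau+o(n))$. A union bound applies. By the definition of $\gamma$, we have $\gamma\norm w_B^2\le\norm w_A^2$, and the first claim follows because $(1-\epsilon/(2\gamma))^{1/2}\le1-\epsilon/4$.

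Since $\Gamma\le CA$, the sum $\sum_iw_i\,\e_i\cdot\g(\x_i)$ has variance at most $C\norm w_A^2/n$. The same union bound gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We work on the event where~\eqref{global} and both lemmas hold. Take a trajectory in $\mathcal B$ and divide $[0,T]$ into consecutive windows. A window is \emph{complete}, and ends, when its duration reaches $\tau^{-0.4}$ or its arc length reaches $\tau^{-0.6}$. Only the last window can be incomplete.

Consider a window $W$ of duration $t$, and write $Q=Q(W)$. Cutting it into at most $2\tau^{-0.6}$ arcs of length at most one and using Cauchy--Schwarz, we find
\begin{equation}\label{Q-lower}
Q\ge c\,\tau^{0.6}\,t^2.
\end{equation}
Now cut it instead into at most $2\tau^{-0.95}$ arcs of length at most $\delta=\tau^{0.35}$. Choose a point $\x_i$ on each arc, and let $w_i$ be the fraction of time spent on that arc. Then $\abs{t\norm w_A-\sqrt Q}\le C\delta t$, while~\eqref{Q-lower} gives $\delta t\le C\tau^{0.05}\sqrt Q$. Lemma~\ref{lem:shift} and~\eqref{global} yield
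\begin{equation}\label{window}
\abs[\Big]{\int_W\big(\xi(\x(s))-\mu\big)\,ds}\le\big(1-\epsilon/4+C\tau^{0.05}\big)\sqrt Q,\qquad
\int_W\norm{\f(\x(s))}\,ds\le C\tau^{-1/2}\sqrt Q.
\end{equation}
Combining the first bound with Lemma~\ref{lem:bulk}, \eqref{bessel} and~\eqref{product}, we obtain
\begin{equation}\label{sum-windows}
\log\rms{\U_{\x(0)}(T)}\ge\sum_j\big(\kappa\sqrt{Q(W_j)}-C\big).
\end{equation}

It remains to see that many windows have a large value of $Q$. Call a complete window \emph{correlated} if $Q>\tau^{-0.1}$. By~\eqref{Q-lower}, a complete window which is not correlated has arc length $\tau^{-0.6}$. By~\eqref{window}, the integral of $\norm\f$ over it is at most $C\tau^{-0.55}$. Since
\[
\frac{d\norm\x}{dt}\le-\mu\norm\x+\norm\f\le-\norm{\dot\x}+2\norm\f,
\]
such a window decreases $\norm\x$ by at least $\tau^{-0.6}/2$. No window increases $\norm\x$ by more than $\tau^{-0.6}$. Hence, if there are $m$ complete windows, at least $m/3-1/(\tau\mu)$ of them are correlated. For small $\tau$, the sum~\eqref{sum-windows} is thus at least
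\[
\kappa\,\tau^{-0.05}\Big(\frac m3-\frac1{\tau\mu}\Big)-C(m+1)\ge m-C_{\tau,\mu}.
\]
As $m\ge\tau^{0.4}T-1$, this proves~\eqref{growth}.

For the last assertion, choose $T$ so that the right-hand side of~\eqref{growth} exceeds $M'$. Every cycle lies in $\mathcal B$, and $\norm\U\ge\rms\U$.
\end{proof}

\section{Conclusions and open problems}
\label{sec:conclusion}

For a small gradient fraction and weak relaxation, the model~\eqref{model} has two thresholds. Stable equilibria appear at $\lambda=1$, in agreement with the mean count~\eqref{BAFK-line}. Stable cycles of bounded amplification appear at $\lambda=\gamma$, and above this value there are also exponentially many copies of any given suspended hyperbolic attractor. The two thresholds differ exactly when, at some separation, the gradient part of the Jacobian is more strongly correlated than the non-gradient part. Two systems with the same mean numbers of equilibria of every index can thus lie in different dynamical phases.

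Several questions remain. Our construction neglects costs of order one in comparison with $1/\tau$. It therefore does not locate the boundary at moderate $\tau$, and it does not decide whether a narrower intermediate phase exists when $\gamma=1$. The converse in Theorem~\ref{thm:main}(c) takes $n\to\infty$ before $T\to\infty$, and so it leaves room for stable cycles whose amplification diverges with the dimension. Excluding these would require control of the Lyapunov exponents at fixed $n$. Finally, we have not shown that a trajectory with random initial data ever reaches one of our attractors. It would be interesting to know whether the chaos predicted by mean-field theory is only a long transient in the intermediate phase.

\appendix

\section{Persistence of attractors in arbitrary dimension}
\label{appendix}

The following is a version of the structural stability theorem. We include the proof because we need the admissible size of the perturbation to be independent of $n$.

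\begin{theorem}\label{thm:persist}
Let $\h$ be a smooth vector field on $\R^d$ with a hyperbolic attractor $\Lambda_h$. Suppose that an open piece $\Sigma$ of a hyperplane is a global transversal cross-section for $\Lambda_h$, and that the edge of $\Sigma$ is disjoint from $\Lambda_h$. Given $C_0,t_0>0$, there are $\eta_0>0$ and $M<\infty$ with the following property for every $n\ge d$.

Let $O$ be the unit neighbourhood of $\Lambda_h$ in $\R^n$. Let $\w_0$ be a vector field with $\norm{\w_0}_{2,O}\le C_0$ which equals $\h$ on $O\cap\R^d$. Assume that along every orbit in $\Lambda_h$ the solution operator of $\dot\z=(D_\perp\w_0)\z$ over time $t_0$ has norm at most $1/2$. Then every smooth $\w$ with $\norm{\w-\w_0}_{1,O}\le\eta_0$ has a hyperbolic attractor in $O$ which is orbit equivalent to $\Lambda_h$. If $\Lambda_h$ is a cycle, the new cycle has period and amplification at most $M$.
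\end{theorem}

\begin{proof}
All constants below depend only on $\h$, $\Lambda_h$, $\Sigma$, $C_0$ and $t_0$. Let $\psi$ be the return map of $\h$ to $\Sigma$. The set $\Lambda_0=\Lambda_h\cap\Sigma$ is a hyperbolic attractor for $\psi$, with splitting $E^u\oplus E^s$.

Let $P_0$ and $P$ be the return maps of $\w_0$ and $\w$ to $\Sigma\times\R^{n-d}$. By Gronwall's inequality and transversality, for small $\eta_0$ they are defined on a neighbourhood of $\Lambda_0$ of fixed width. On this neighbourhood, $P_0$ has $C^2$ norm at most $C$ and $P-P_0$ has $C^1$ norm at most $C\eta_0$. At a point $\y\in\Lambda_0$,
\begin{equation}\label{triangular}
DP_0(\y)=\begin{bmatrix}D\psi(\y)&\mathbf F(\y)\\0&\mathbf T(\y)\end{bmatrix},
\end{equation}
where $\norm{\mathbf F}\le C$ and $\mathbf T$ is the transverse solution operator up to the return time. By assumption, a product of $j$ successive matrices $\mathbf T$ has norm at most $Ce^{-cj}$.

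It follows that $\Lambda_0$ is hyperbolic for $P_0$, with constants independent of $n$. Its unstable space is $E^u$. Its stable space is the graph of a bounded linear map from $E^s\oplus\R^{n-d}$ to $E^u$, obtained by solving the unstable component of~\eqref{triangular} backwards in time; the resulting series converges geometrically.

\emph{Conjugacy.}
Let $(\y_j)_{j\in\Z}$ be an orbit in $\Lambda_0$. By hyperbolicity, the operator
\[
(\mathcal D\vv)_j=\vv_{j+1}-DP_0(\y_j)\vv_j
\]
on bounded sequences has an inverse of norm at most $C$. The sequence $(\y_j+\vv_j)$ is an orbit of $P$ precisely when
\[
(\mathcal D\vv)_j=P(\y_j+\vv_j)-\y_{j+1}-DP_0(\y_j)\vv_j.
\]
The right-hand side has norm at most $C\eta_0$ at $\vv=0$, and Lipschitz constant at most $C(\eta_0+\delta_0)$ on the ball of radius $\delta_0$. Fix a small $\delta_0$, and take $\eta_0$ much smaller. The contraction principle gives exactly one orbit of $P$ within $\delta_0$ of $(\y_j)$, and this orbit is in fact within $C\eta_0$.

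Denote its zeroth point by $\Theta(\y_0)$. Uniqueness shows that $\Theta$ is continuous and that $\Theta\circ\psi=P\circ\Theta$. Since $\psi$ is expansive on $\Lambda_0$, the map $\Theta$ is injective for small $\eta_0$. Along the new orbits, the analogue of $\mathcal D$ is a small perturbation of $\mathcal D$ and so has a uniformly bounded inverse. This is equivalent to a uniform exponential dichotomy~\cite[Section~7.6]{Henry}, so $\Theta(\Lambda_0)$ is hyperbolic.

\emph{Attraction.}
Let $\x$ be a point of the section at a small distance $\delta$ from $\Lambda_0$, and let $\y\in\Lambda_0$ be a nearest point. Write $\x-\y=\vv^u+\vv^s$ according to the splitting for $DP_0$ at $\y$. Both terms have norm at most $C\delta$. An attractor contains the unstable manifolds of its points, so there is $\y'\in\Lambda_0$ with $\y'=\y+\vv^u+O(\delta^2)$. For fixed $j$,
\[
P_0^j(\x)-P_0^j(\y')=DP_0^j(\y)\,\vv^s+O_j(\delta^2).
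\]
Choosing $j$ large and then $\delta_1$ small, we obtain
\[
\dist(P^j(\x),\Lambda_0)\le\tfrac12\dist(\x,\Lambda_0)+C\eta_0
\qquad\text{whenever }\dist(\x,\Lambda_0)\le\delta_1.
\]
For small $\eta_0$, the $\delta_1$-neighbourhood of $\Lambda_0$ is therefore a trapping region for $P^j$. The full $P$-orbit of any point of its maximal invariant set stays within $C\eta_0$ of $\Lambda_0$.

The nearest points in $\Lambda_0$ to such an orbit form a $C\eta_0$-pseudo-orbit of $\psi$. By the shadowing lemma for $\psi$, it is within $\delta_0/2$ of a true orbit in $\Lambda_0$ when $\eta_0$ is small. The uniqueness established above now shows that the maximal invariant set is $\Theta(\Lambda_0)$. Thus $\Theta(\Lambda_0)$ is a hyperbolic attractor of $P$, and the trajectories through it form the required attractor of $\w$.

\emph{Cycles.}
If $\Lambda_h$ is a cycle, then the new period $T_*$ is bounded and there is no unstable space, so $\norm{DP^j}\le Ce^{-cj}$ along the new cycle. At a point $\x$ where it meets the section, $\U_\x(T_*)$ fixes $\w(\x)$. It acts on the tangent space of the section as the corresponding iterate of $DP$, plus a bounded term in the direction of $\w(\x)$. Summing a geometric series shows that its powers are bounded. Gronwall's inequality then bounds the amplification.
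\end{proof}

\end{document}
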